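# Estimating the proportion in a two-component mixture with fewer observations than dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the mixture $G=(1-p)F_0+pF$ on $\mathbb R^d$, given $n$ observations from $G$ and $n$ training observations from $F_0$. No symmetry, sparsity or parametric form is imposed. We assume that one-dimensional projections have bounded moments of a fixed order $r\ge2$, and that one of two identifiability conditions holds uniformly in $d$. The first is separation of the components by an unknown hyperplane, up to spherical Gaussian noise of known (possibly zero) variance. The second is that the posterior probability of $F$ is a monotone Lipschitz function of an unknown projection and vanishes in one tail. We prove that, as $d\to\infty$, uniformly consistent estimation of $p$ is possible if and only if $d/n$ is eventually smaller than every iterated logarithm of $d$. Thus $o(d)$ observations can suffice, while $d/\log d$, $d/\log\log d$, and so on do not. Under the first condition the threshold is the same when $F_0$ is a known centred spherical Gaussian law.

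**Keywords:** High dimension, identifiability, minimax risk, mixture, semiparametric, training data.

## 1 Introduction

Let
$$G=(1-p)F_0+pF \tag{1}$$
be a mixture of two distributions on $\mathbb R^d$. We observe a sample of size $n$ from $G$ and an independent training sample of size $n$ from $F_0$, which can be simulated when $F_0$ is known. The aim is to estimate $p$.

Bordes, Delmas and Vandekerkhove (2006) studied (1) on the line, for symmetric $F$, in order to count differentially expressed genes. They also formulated the version with training data from a single component, and they put forward the removal of symmetry as a challenge. On the line, Bordes and Vandekerkhove (2010) proved asymptotic normality under symmetry, and Patra and Sen (2016) treated an unrestricted $F$. For multivariate data, Blanchard *et al.* (2010), Jain *et al.* (2016) and Ramaswamy *et al.* (2016) rely on learning a score or on uniform convergence over a class of scores. For unrestricted linear scores such arguments need at least of order $d$ observations.

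When an observation is a whole expression profile, $d$ exceeds $n$, and the direction that distinguishes the components cannot in general be learned. We ask whether the members of each component can still be counted.

Write $\log_j$ for the $j$-fold iterated logarithm. Consider the models of Section 2, which combine a moment bound with either a separation condition or a monotonicity and tail condition. Theorems 2 and 3 show that the minimax risk for $p$ tends to zero as $d\to\infty$ **if and only if**
$$\text{for every } j\ge1,\qquad n\ge d/\log_j d\quad\text{for all large } d. \tag{2}$$
For example, (2) holds for $n=\lceil d/\log^*d\rceil$, where $\log^*d$ is the number of logarithms needed to bring $d$ below 1.

The reason for this threshold is the following. To a fixed accuracy, $p$ can be computed from a bounded number of gradient steps on a population criterion. The iterates cannot be estimated, but the distribution of the data along each of them can be recovered by deconvolution. Each deconvolution raises the noise level exponentially. The lower bound shows that every estimator must pay for a tower of exponentials of this kind.

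The closest earlier work is that of Kong and Valiant (2018). They estimated the risk of the best linear predictor from $o(d)$ observations, for squared loss and for classification with Gaussian covariates, and they asked about other losses and other distributions. Theorem 1 below covers every convex Lipschitz loss with binary labels, for predictors of bounded norm, under a second moment bound alone. Savings of one logarithm are familiar for discrete distributions (Valiant and Valiant, 2011), and Blais *et al.* (2021) derived from them lower bounds for testing half-spaces. We know of no earlier occurrence of (2).

Section 2 deals with identifiability. The estimation device is built in Section 3. We prove that (2) is sufficient in Section 4 and necessary in Section 5. Sections 6 and 7 contain applications and comments, and auxiliary lemmas are in the appendices.

## 2 Identifiability

### 2.1 Assumptions

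We write $F_0=H_0*\mathcal N(0,\tau^2I)$ and $F=H*\mathcal N(0,\tau^2I)$, where $\tau\ge0$ is known. This is no restriction when $\tau=0$. An observation is then $X=\Theta+\tau W$, with $W$ standard Gaussian and independent of $\Theta$. Let $m_0$ be the mean of $H_0$.

Fix $r\ge2$, $\gamma\in(0,1/4]$, $\Lambda\ge5$ and a function $\omega:(0,1]\to(0,1/4]$. Neither these nor $\tau$ depend on $d$.

**A1.** For every unit vector $v$, $\int|\langle v,\theta\rangle|^rdH_0\le1$ and $\int|\langle v,\theta\rangle|^rdH\le1$.

**A2.** For some unit vector $b$ and some $a\ge\langle b,m_0\rangle+\gamma$, the law $H_0$ is carried by $\{\langle b,\theta\rangle\le a\}$ and $H$ by $\{\langle b,\theta\rangle\ge a\}$.

**A3.** We have $\tau=0$, and the posterior probability $\alpha=p\,dF/dG$ equals $u(\langle b,x\rangle)$ for some unit vector $b$ and some nondecreasing $\Lambda$-Lipschitz $u:\mathbb R\to[0,1]$. Moreover $G(\alpha\le\delta)\ge\omega(\delta)$ for all $\delta\in(0,1]$.

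The quantities $a$, $b$ and $u$ are unknown. Assumptions A2 and A3 are multivariate relatives of the support and tail conditions in Proposition 3 of Bordes *et al.* (2006). A logistic $u$ gives the exponential tilt model of Qin (1999).

Let $\mathcal S_d$ be the class of models satisfying A1 and A2, and $\mathcal M_d$ the class satisfying A1 and A3. For $\tau>0$, let $\mathcal S_d^0\subset\mathcal S_d$ be the subclass with $H_0=\delta_0$, in which $F_0$ is known.

It is convenient to merge the samples. Toss a fair coin $Y\in\{0,1\}$, and draw $X$ from $G$ if $Y=1$ and from $F_0$ if $Y=0$. Our data provide $n$ independent copies of $(X,Y)$.

### 2.2 Two characterizations of the proportion

Put $M=1+2/\gamma$ and $\tilde\Theta=(1,\Theta)$. For $q\in[0,1]$ define
$$\mathcal V(q)=\min_{|w|\le M}\Big\{E\big[\langle w,\tilde\Theta\rangle_+\mid Y=1\big]-q\,E\big[\langle w,\tilde\Theta\rangle\mid Y=0\big]\Big\}.$$
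This criterion is related to zonoid depth (Koshevoy and Mosler, 1997) and to the convex risks of du Plessis *et al.* (2015). We measure the failure of A2 by
$$\Omega=\inf_{b,a}\frac{(1-p)\int(\langle b,\theta\rangle-a)_+dH_0+p\int(a-\langle b,\theta\rangle)_+dH}{a-\langle b,m_0\rangle},$$
where $|b|=1$ and $a\ge\langle b,m_0\rangle+\gamma$. Under A2, $\Omega=0$.

**Proposition 1.** *(i) Under A1, $\mathcal V(q)=0$ for $q\le1-p$, and $\mathcal V(q)\le1-p+\Omega-q$ for all $q$.*

*(ii) Under A3, put $\eta(x)=P(Y=1\mid X=x)$, $\eta_0=(1-p)/(2-p)$ and $c_0=\omega(1/2)/2$. Then $\eta_0\in[c_0/2,1/2]$ and $\eta(x)=U(\langle b,x\rangle)$, where $U:\mathbb R\to[0,1]$ is nondecreasing and $\Lambda/c_0$-Lipschitz. For $\varepsilon\in(0,1]$,*
$$E(s-\eta(X))_+=0\ \text{ if } s\le\eta_0,\qquad E(s-\eta(X))_+\ge\tfrac12\varepsilon\,\omega(c_0\varepsilon)\ \text{ if } s\ge\eta_0+2\varepsilon. \tag{3}$$

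*In particular, $p$ is identifiable in $\mathcal S_d$ and in $\mathcal M_d$.*

**Proof.** (i) Let $z=\langle w,\tilde\Theta\rangle$ and $q\le1-p$. Then $E[z_+\mid Y=1]\ge(1-p)E[z_+\mid Y=0]\ge qE[z\mid Y=0]$, with equality at $w=0$.

Next take $z=(a-\langle b,\Theta\rangle)/(a-\langle b,m_0\rangle)$. Since $|m_0|\le1$, its coefficient vector has norm at most $M$. We have $E[z\mid Y=0]=1$, and $E[z_+\mid Y=1]$ equals $1-p$ plus the fraction defining $\Omega$.

(ii) We have $1-p=\int(1-\alpha)dG\ge c_0$ and $dF_0/dG=(1-\alpha)/(1-p)$. Hence
$$\eta=\frac{1-p}{2-p-\alpha}. \tag{4}$$
As a function of $\alpha\in[0,1]$, this increases from $\eta_0$ with slope at most $1/c_0$. The event $\{Y=1,\ \alpha\le c_0\varepsilon\}$ gives the second part of (3). □

## 3 Estimation by overlapping subsamples

Call a nonnegative sequence $a_d$ *slow* if, for every $j$, we have $a_d\le\log_jd$ for all large $d$. Condition (2) says that $d/n$ is slow. Sums, products and exponentials of slow sequences are slow.

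Call a functional *estimable* over a class if some estimator converges to it in probability, uniformly over the class, as $d\to\infty$. It is enough to reach each fixed accuracy with probability tending uniformly to one, since the accuracy can then be sent to zero slowly.

### 3.1 Many independent samples from two

The following result imitates $R$ independent samples with the data of only two. It uses the Chebyshev approximation familiar from approximate inclusion–exclusion (Linial and Nisan, 1990). Its role is comparable to that of extrapolation in the method of Cook and Stefanski (1994).

**Proposition 2.** *Let $R\ge2$ be an integer and $B=R^4$. There are finitely many real weights $c_\iota$ with $\sum_\iota|c_\iota|\le6^B$, and lists $S_{\iota1},\dots,S_{\iota R}$, each made of $B$ distinct elements of $\{1,\dots,2B\}$, with the following property. For any iid random elements $\xi_1,\dots,\xi_{2B}$ and any measurable complex function $h$ of $B$ arguments with $|h|\le1$,*
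$$\Big|\sum_\iota c_\iota\,E\prod_{j=1}^Rh(\xi_{S_{\iota j}})-\big(Eh(\xi_1,\dots,\xi_B)\big)^R\Big|\le\frac1R .$$

**Proof.** Start from $D_0=(\xi_1,\dots,\xi_B)$. At time $t\le B$, obtain $D_t$ by overwriting a uniformly chosen position with $\xi_{B+t}$. This is a stationary Markov chain. Its transition operator $\mathsf T$ is the average of $B$ commuting orthogonal projections, each of which integrates out one coordinate. On functions of mean zero, its spectrum therefore lies in $[0,\rho]$, where $\rho=1-1/B$.

Let $N=R^3$, let $T_N$ be the Chebyshev polynomial of degree $N$, and put
$$Q(y)=T_N(y/\rho)/T_N(1/\rho)=\sum_{l=0}^Nq_ly^l .$$
Convexity on $[1,\infty)$ gives $T_N(1/\rho)\ge N^2/B=R^2$. The three-term recurrence gives $\sum|q_l|\le(3/\rho)^N\le6^N$. If $\Pi$ is the projection on constants, then $\|Q(\mathsf T)\|\le1$ and $\|Q(\mathsf T)-\Pi\|\le R^{-2}$ on $L^2$.

Multiplication by $h$ is a contraction $\mathsf H$ of $L^2$. By telescoping, $E[(\mathsf HQ(\mathsf T))^{R-1}h]$ is within $1/R$ of $E[(\mathsf H\Pi)^{R-1}h]=(Eh)^R$. By the Markov property, the first quantity equals
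$$\sum_{l_1,\dots,l_{R-1}}q_{l_1}\cdots q_{l_{R-1}}\,E\prod_{j=1}^Rh(D_{l_1+\dots+l_{j-1}}).$$
All the times involved are at most $RN=B$. It remains to write the expectation over the chosen positions as a finite average. □

### 3.2 Population recursions

**Proposition 3.** *Fix $\Gamma>0$, an integer $K$, reals $\lambda_0,\dots,\lambda_{K-1}$, and functions $\phi_0,\dots,\phi_{K-1},\psi$ on $\mathbb R\times\{0,1\}$ that are Lipschitz in the first argument, with the $\phi_k$ bounded. For a law of $(X,Y)$ on $\mathbb R^d\times\{0,1\}$, define*
$$w_0=0,\qquad w_{k+1}=\mathcal T_k(w_k):=\lambda_kw_k+E\big[X\phi_k(\langle w_k,X\rangle,Y)\big]. \tag{5}$$
*If $d/n$ is slow, then $|w_K|^2$ and $E\psi(\langle w_K,X\rangle,Y)$ are estimable over all laws with $EXX^\top\preceq\Gamma I$.*

**Proof.** **Step 1: reductions.** For any real random variable $\xi$,
$$|E[X\xi]|\le\sqrt\Gamma\,\|\xi\|_2 . \tag{6}$$
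So the $w_k$ are bounded and the $\mathcal T_k$ are Lipschitz, uniformly in $d$ and in the law.

By discarding data we may assume $n\le d$. We may also assume $|X|^2\le d\log d$. Indeed, the contrary event has probability at most $\Gamma/\log d$. By (6), replacing $X$ by $0$ on that event changes both targets by $o(1)$.

Finally, we may assume that $\phi_k(\cdot,y)$ and $\psi(\cdot,y)$ are real trigonometric polynomials. To see this, compose them with a triangular wave equal to the identity on a long interval, and approximate the resulting periodic functions uniformly. For any $\delta>0$ the errors can be made at most $\delta(1+|z|)$ for $\phi_k$ and $\delta(1+z^2)$ for $\psi$. By (6), the targets then change by $O(\delta)$.

Below, $C$ may depend on these polynomials, but not on $d$, on the law, or on the accuracy $\varepsilon\in(0,1)$, which we now fix.

**Step 2: construction.** Let $m=\lfloor n/5^{K+1}\rfloor$. We construct statistics $\hat w_k$ of $n_k\in[m,5^km]$ observations, together with slow deterministic bounds $V_k\ge E|\hat w_k|^2$. Start with $\hat w_0=0$, $V_0=0$ and $n_0=m$.

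Given $\hat w_k$, put $R=\lceil(V_k+1)/\varepsilon^2\rceil$ and $B=R^4$. Since $B$ is slow, $B\le m$ for large $d$. Regard $\hat w_k$ as a function of $B$ blocks of $\lceil n_k/B\rceil$ observations, ignoring any surplus. Take $2B$ such blocks $\xi_1,\dots,\xi_{2B}$, and a set $J$ of $m$ further observations. With the weights of Proposition 2, define
$$\bar w_\iota=\frac1R\sum_{j=1}^R\hat w_k(\xi_{S_{\iota j}}),\qquad \hat\phi_k(x,y)=\sum_\iota c_\iota\,\phi_k(\langle\bar w_\iota,x\rangle,y),$$
$$\hat w_{k+1}=\lambda_k\hat w_k(\xi_1,\dots,\xi_B)+\frac1m\sum_{l\in J}X_l\,\hat\phi_k(X_l,Y_l). \tag{7}$$
This uses at most $5n_k$ observations. As $|\hat\phi_k|\le C6^B$, conditioning on the blocks gives
$$E|\hat w_{k+1}|^2\le CV_k+C\,36^B(1+d/m)=:V_{k+1},$$
which is slow. At stage $K$, define $\hat\psi$ in the same way as $\hat\phi_k$, and put $\hat T=m^{-1}\sum_{l\in J}\hat\psi(X_l,Y_l)$.

**Step 3: bias.** Let $\bar w$ be the average of $R$ independent copies of $\hat w_k$. Apply Proposition 2 to $h=\exp(it\langle\hat w_k,x\rangle/R)$, for each frequency $t$ of $\phi_k$. For every fixed $(x,y)$ we obtain
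$$|E\hat\phi_k(x,y)-E\phi_k(\langle\bar w,x\rangle,y)|\le C/R .$$
Also $E|\bar w-E\hat w_k|^2\le V_k/R\le\varepsilon^2$. Hence the function $E\hat\phi_k$ is within $C\varepsilon$ of $\phi_k(\langle E\hat w_k,\cdot\rangle,\cdot)$, in $L^2$ of the law of $(X,Y)$. By (6),
$$|E\hat w_{k+1}-\mathcal T_k(E\hat w_k)|\le C\varepsilon.$$
It follows that $|E\hat w_K-w_K|\le C\varepsilon$, and in the same way $|E\hat T-E\psi(\langle w_K,X\rangle,Y)|\le C\varepsilon$.

**Step 4: variance.** By Lemma 2, $\operatorname{Var}\hat T$ and $\|\operatorname{Cov}\hat w_K\|$ are at most $(\log d)^C/d$ for large $d$. This settles the second target. For the first, take the inner product of two copies of $\hat w_K$ computed on disjoint data. It has mean $|E\hat w_K|^2$ and variance at most $2V_K\|\operatorname{Cov}\hat w_K\|\to0$. □

## 4 Consistency

We use a standard fact (Beck and Teboulle, 2009, Theorem 3.1). Let $\Phi$ be convex with $\beta$-Lipschitz gradient, and let $w^*$ minimize it on a closed convex set containing $0$. Then $K$ projected gradient steps of size $1/\beta$, started at $0$, give
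$$\Phi(w_K)-\Phi(w^*)\le\beta|w^*|^2/(2K). \tag{8}$$

**Theorem 1.** *Fix $\Gamma,M>0$, $\tau\ge0$, and a loss $L(z,y)$, $y\in\{0,1\}$, that is convex and Lipschitz in $z$. Suppose that we observe $n$ independent copies of $(\Theta+\tau W,Y)$, where $W$ is standard Gaussian and independent of $(\Theta,Y)$. Under (2),*
$$\min_{|w|\le M}E\,L(\langle w,\Theta\rangle,Y)$$
*is estimable over all laws of $(\Theta,Y)$ with $E\Theta\Theta^\top\preceq\Gamma I$.*

**Proof.** Fix $\varepsilon>0$. Choose an even Schwartz probability density $\kappa$ with compactly supported Fourier transform, scaled so that $|L*\kappa-L|\le\varepsilon$. Define $\kappa_s$ by $\hat\kappa_s(t)=\hat\kappa(t)e^{st^2/2}$, and put $L_s=L*\kappa_s$. Each derivative of $L_s$ of positive order in $(z,s)$ is bounded when $s$ stays in a compact set.

The function $\Phi(w)=EL_0(\langle w,\Theta\rangle,Y)$ is convex with Lipschitz gradient. Its own Lipschitz constant is bounded independently of $\varepsilon$. With $X=\Theta+\tau W$ and $s=\tau^2|w|^2$, Gaussian convolution and integration by parts give
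$$\Phi(w)=EL_s(\langle w,X\rangle,Y),$$
$$\nabla\Phi(w)=E[XL_s'(\langle w,X\rangle,Y)]-\tau^2w\,EL_s''(\langle w,X\rangle,Y).$$

Choose $K$ so that the bound (8) is at most $\varepsilon$. Projection on a centred ball is a rescaling. The gradient iterates therefore satisfy
$$w_{k+1}=\lambda_kw_k+\lambda_k'E[XL'_{s_k}(\langle w_k,X\rangle,Y)],$$
for parameters $(\lambda_k,\lambda'_k,s_k)_{k<K}$ in a compact box that depends neither on $d$ nor on the law.

For arbitrary parameters in this box, (6) shows that the endpoint $w_K$ is bounded and Lipschitz in the parameters, uniformly over the class. A fixed finite grid thus produces candidate endpoints, one of which is within $\varepsilon$ of the true iterate.

For each candidate $w$, Proposition 3 estimates $|w|^2$, as well as $EL_s(\langle w,X\rangle,Y)$ on any fixed finite grid of values of $s$. Hence $\Phi(w)$ is estimable. Keep the candidates whose estimated norm is at most $M+2\varepsilon$, and return the least estimated value of $\Phi$. With probability tending uniformly to one, the error is at most $C\varepsilon$, where $C$ does not depend on $\varepsilon$. □

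**Theorem 2.** *Assume (2).*

*(i) There is an estimator $\hat p\in[0,1]$ such that, for every $\varepsilon>0$,*
$$P(p-\Omega-\varepsilon\le\hat p\le p+\varepsilon)\to1$$
*uniformly over all models satisfying A1. In particular, $\sup_{\mathcal S_d}E|\hat p-p|\to0$.*

*(ii) There is an estimator with $\sup_{\mathcal M_d}E|\hat p-p|\to0$. Moreover, $\int\chi(\alpha)\,dG$ is estimable over $\mathcal M_d$ for every Lipschitz function $\chi$.*

**Proof.** (i) Append to each observation a coordinate with law $\mathcal N(1,\tau^2)$. Theorem 1, with $\Gamma=2$, $L(z,1)=2z_+$ and $L(z,0)=-2qz$, shows that $\mathcal V(q)$ is estimable for each $q$.

Let $\hat q$ be the largest $q\in\varepsilon\mathbb Z\cap[0,1]$ with $\hat{\mathcal V}(q)\ge-\varepsilon$, or $0$ if there is none. When all the estimation errors are at most $\varepsilon$, Proposition 1(i) gives
$$1-p-\varepsilon\le\hat q\le1-p+\Omega+2\varepsilon.$$
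Take $\hat p=1-\hat q$, and let $\varepsilon$ decrease slowly with $d$.

(ii) We use the population form of the recursion of Kakade *et al.* (2011). Put $\beta=\Lambda/c_0$, and let $\mathcal U$ be the set of nondecreasing $\beta$-Lipschitz maps from $\mathbb R$ to $[0,1]$. For $V\in\mathcal U$, define $w_0^V=0$ and
$$w^V_{k+1}=w_k^V-\beta^{-1}E\big[X\big(V(\langle w_k^V,X\rangle)-Y\big)\big],\qquad \eta^V(x)=V(\langle w_K^V,x\rangle).$$

For the true link $U$ of Proposition 1(ii), this is gradient descent on
$$\Phi(w)=E\Big[\int_0^{\langle w,X\rangle}U(t)\,dt-Y\langle w,X\rangle\Big].$$
This function is convex with $\beta$-Lipschitz gradient, and
$$\Phi(w)-\Phi(b)=E\int_{\langle b,X\rangle}^{\langle w,X\rangle}\big(U(t)-\eta(X)\big)dt\ \ge\ \frac{\|U(\langle w,\cdot\rangle)-\eta\|_2^2}{2\beta}.$$
So (8) gives $\|\eta^U-\eta\|_2^2\le\beta^2/K$.

The set $\mathcal U$ is totally bounded for the metric $\sup_z|V_1(z)-V_2(z)|/(1+|z|)$. For fixed $K$, (6) shows that $V\mapsto\eta^V\in L^2$ is Lipschitz for this metric, uniformly over the class. Given $\varepsilon$, we can therefore fix $K$ and a finite subset of $\mathcal U$ that always contains some $V$ with $\|\eta^V-\eta\|_2\le\varepsilon$.

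On this subset, Proposition 3 estimates
$$E(Y-\eta^V)^2=E(Y-\eta)^2+\|\eta^V-\eta\|_2^2 .$$
With probability tending to one, the minimizer of the estimates satisfies $\|\eta^V-\eta\|_2\le2\varepsilon$. Proposition 3 also estimates $Ef(\eta^V(X),Y)$ for any Lipschitz $f$. Consequently $Ef(\eta(X),Y)$ is estimable.

Apply this to $(s-\eta)_+$ for $s\in\varepsilon\mathbb Z\cap[0,1]$. By (3), with probability tending to one, the largest $s$ whose estimate is below $\varepsilon\omega(c_0\varepsilon)/4$ lies within $2\varepsilon$ of $\eta_0$. So $p=(1-2\eta_0)/(1-\eta_0)$ is estimable, and clipping the estimator to $[0,1]$ gives convergence in mean.

Finally, (4) gives $\alpha=2-p-(1-p)/\max(\eta,c_0/2)$, which is Lipschitz in $(p,\eta)$. Using a finite grid for $p$, we can thus estimate $\int\chi(\alpha)dG=2E[Y\chi(\alpha(X))]$. □

## 5 Necessity of the condition

**Theorem 3.** *Let $\mathcal C_d$ be any of the classes $\mathcal S_d$, $\mathcal S^0_d$ or $\mathcal M_d$. For every $j\ge1$ there is $\varepsilon_j>0$ such that, for all large $d$ and all $n\le d/\log_jd$,*
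$$\inf_{\hat p}\ \sup_{\mathcal C_d}E|\hat p-p|\ge\varepsilon_j .$$
*Consequently, the minimax risk over $\mathcal C_d$ tends to zero if and only if (2) holds.*

The construction hides laws with matching moments along unknown directions, as in Diakonikolas *et al.* (2017). The directions form a chain, reminiscent of the staircases of Abbe *et al.* (2022). Here each direction reveals only a stretched-exponentially small amount about the next.

**Proof.** **Step 1: a chain of coordinates.** Put $K=j+1$. Lemma 1 provides laws $\nu_+$ and $\nu_-$ with the same moments, where $\nu_-$ is carried by $[1,\infty)$ and $\nu_+$ by $\{0\}\cup[1,\infty)$, with an atom at $0$. Let $\mu\ge1$ be their mean.

Let $\sigma_0=+$, let $\sigma_1,\dots,\sigma_{K-1}$ be independent fair signs, and let $\sigma_K=\pm$ index the two hypotheses. Given the signs, draw independently, for $1\le k\le K$,
$$\vartheta_k\sim\nu_{\sigma_k}\ \text{ if }\sigma_{k-1}=+,\qquad\vartheta_k=-\mu\ \text{ if }\sigma_{k-1}=-. \tag{9}$$

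The event $\vartheta=0$ has probability $2^{1-K}\nu_+(\{0\})^K$ if $\sigma_K=+$, and probability $0$ if $\sigma_K=-$. Since $\vartheta_k=0$ forces $\sigma_k=+$, the first nonzero coordinate of $\vartheta$ is at least $1$. All coordinates are at least $-\mu$. With $\beta_k=(2\mu+1)^{-k}$, it follows that
$$\vartheta\ne0\ \Longrightarrow\ \sum_k\beta_k\vartheta_k\ge\beta_K/2. \tag{10}$$

**Step 2: two families of mixtures.** Reserve one coordinate vector $e_0$ and $K$ disjoint blocks of $D=\lfloor(d-1)/K\rfloor$ other coordinates. Let $u_k$ be a unit vector in block $k$. For a small constant $\varpi\le1/2$, draw $\Theta^*$ from one of three sources:

- $\Theta^*=0$, with probability $(1-\varpi)/2$;
- $\Theta^*=e_0/2$, with probability $(1-\varpi)/2$;
- $\Theta^*=\beta_K^{-1}\sum_k\vartheta_ku_k$, with probability $\varpi$.

If $\tau>0$, put $\Theta=\Theta^*$. If $\tau=0$, put
$$\Theta=\Theta^*+\tau_0\sum_k(\zeta_ku_k+W_k^\perp).$$
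Here $\tau_0\in(0,1/4]$, the $\zeta_k$ are uniform on $[-1,1]$, $W_k^\perp$ is standard Gaussian on the orthogonal complement of $u_k$ in block $k$, and all these variables are independent.

Let $H_0$ and $H$ be the laws of $\Theta$ given $\Theta^*=0$ and given $\Theta^*\ne0$. Then $H_0$ is centred and common to both hypotheses, and $H_0=\delta_0$ if $\tau>0$. The two proportions differ by
$$p_--p_+=\varpi\,2^{1-K}\nu_+(\{0\})^K, \tag{11}$$
whatever $d$ and the $u_k$.

As $\varpi\to0$ we have $E[|\Theta^*|^r\mid\Theta^*\ne0]\to2^{-r}$. So A1 holds once $\varpi$ and $\tau_0$ are small constants.

Let $b$ be the normalization of $e_0+\sum\beta_ku_k$. We have $\sum\beta_k\le1/2$ and $\sum\beta_k^2\le1/8$. By (10), $\langle b,\Theta\rangle\le1/8$ under $H_0$, and $\langle b,\Theta\rangle\ge1/3$ under $H$. Thus A2 holds with $a=1/4$. If $\tau=0$, then A3 also holds: take a link rising linearly from $0$ to $1$ on $[1/8,1/3]$, and note that $1-p_\pm\ge1/4$.

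**Step 3: a standardized experiment.** Draw the $u_k$ independently and uniformly. Reveal the source of each observation; the sources have the same law under both hypotheses. The coordinates outside the $K$ blocks then carry no information. Divide the data by $\tau$ or by $\tau_0$, and put
$$\ell_i=\log_iD,\qquad A_k=D\,\ell_{K-k}^{-24}\quad(0\le k<K),\qquad N=\lfloor A_0\rfloor .$$
For large $d$ we have $N\ge2n$. We add observations from $F_0$ to reach $N$ rows. Row $i$ of block $k$ is now
$$X_{ik}=Z_{ik}u_k+W_{ik}^\perp,\qquad Z_{ik}=s\,\vartheta_{ik}+\zeta_{ik}. \tag{12}$$
Here $s>0$ is a constant, and the $\zeta_{ik}$ are iid, either standard normal or uniform on $[-1,1]$. For $i$ in a known set $I$, the vectors $\vartheta_i$ follow (9) independently. For $i\notin I$ they are zero.

Write $\sigma^k=(\sigma_{ik})_{i\in I}$, and write $X^{\le k}$ for the first $k$ blocks. We may make $\sigma^K$ uniform too, and recover the hypotheses by conditioning on $\sigma^K\equiv\pm$.

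Let $\delta_k$ be the largest $L^1$ distance between the conditional laws of $X^{\le k}$ given two values of $\sigma^k$ that differ in one coordinate. Let $\Xi_k$ be $2^{|I|}$ times the posterior probability, given $X^{\le k}$, of the realized value of $\sigma^k$. Call a quantity *negligible* if it is $O(D^{-a})$ for every $a$, uniformly in $I$.

**Step 4: induction along the chain.** We claim that $P(\Xi_k>e^{A_k})$ is negligible for $0\le k<K$. For $k=0$ this holds because $\Xi_0=2^{|I|}\le e^{A_0}$.

Suppose that the claim holds for $k-1$. By Lemma 4,
$$\delta_k\le\exp\big(-\tfrac12\ell_{K-k+1}^{12/11}\big)+\text{negligible}. \tag{13}$$
If $k<K$, the exponential is eventually at most $\exp(-25\ell_{K-k+1})=\ell_{K-k}^{-25}$. Hence $N\delta_k+D^{2/3}\le A_k$ for large $D$, and Lemma 5 gives the claim for $k$.

For $k=K$, inequality (13) shows that $\delta_K$ is negligible. Change the signs in $\sigma^K$ one at a time. The $L^1$ distance between the two hypotheses is then at most $N\delta_K\to0$. Le Cam's two-point bound and (11) give the result with $\varepsilon_j=(p_--p_+)/4$.

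If (2) fails, then $n<d/\log_jd$ for some $j$ and infinitely many $d$. Together with Theorem 2, this proves the last assertion. □

**Remark 1.** Each fixed accuracy is reached with $n=\lfloor d/\log_jd\rfloor$ for some fixed $j$ and all large $d$. Otherwise one could choose $j\to\infty$ along a subsequence of dimensions and contradict Theorem 2. By Theorem 3, no single $j$ serves for all accuracies.

## 6 Applications

### 6.1 A known null component

The class $\mathcal S_d^0$ describes multivariate Gaussian statistics whose nonnull effects lie in an unknown half-space away from the origin. With $n=o(d)$ the direction of the effects cannot be learned.

To see this, take $H=\delta_b$ with $b$ uniform on the sphere. The mutual information between $b$ and the data is at most $n/(2\tau^2)$. Also $E\exp(d\langle v,b\rangle^2/4)\le\sqrt2$ for each fixed unit vector $v$. The variational inequality for relative entropy therefore gives $E\langle\hat b,b\rangle^2=O((n+1)/d)$ for every unit-vector estimator $\hat b$. The fraction of nonnull effects is nevertheless estimable under (2).

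### 6.2 Training data from one component

Under A1 alone, Theorem 2(i) makes $\hat p-\varepsilon$ an asymptotically valid lower confidence bound for $p$, whether or not the model is identifiable. Under A1 and A3, Theorem 2(ii) recovers the distribution of the posterior probabilities, which are the quantities that Bordes *et al.* (2006) use to rank genes. The choice $\chi(t)=\min(t,1-t)$ gives the Bayes error. One can thus estimate how well the observations could be classified, from a sample of size $o(d)$.

## 7 Discussion and concluding remarks

The threshold (2) is the same for every finite moment order $r\ge2$. In the lower bound, the two mixtures built on the same directions have identical moments of all orders, so no method of moments could separate them. The construction has stretched-exponential tails, and it says nothing about classes with uniformly sub-Gaussian projections.

Our results concern what is possible in principle. The constants in Proposition 3 are far too large for practical use. We have determined exactly when the minimax risk vanishes, but not the best dependence of $j$ on the accuracy in Remark 1.

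## A Two laws with the same moments

**Lemma 1.** *There are probability laws $\nu_+$ on $\{0\}\cup[1,\infty)$ and $\nu_-$ on $[1,\infty)$ with the same moments of all orders, such that $\nu_+(\{0\})>0$ and $\int\exp(x^{1/4})\,d\nu_\pm<\infty$.*

**Proof.** We use a classical summation. For an integer $a\ge0$, integrate $z^{4a+1}/(\sin\pi z\,\sinh\pi z)$ around the square with vertices $(L+\frac12)(\pm1\pm i)$, where $L$ is an integer. On this contour the denominator has modulus at least $\sinh\pi(L+\frac12)$, so the integral tends to zero as $L\to\infty$.

For $k\ge1$, the residue at each of $\pm k,\pm ik$ is $(-1)^kk^{4a+1}/(\pi\sinh\pi k)$. The residue at $0$ is $\pi^{-2}\mathbf 1(a=0)$. Hence
$$\mathbf 1(a=0)+\sum_{k\ge1}(-1)^k\frac{4\pi k}{\sinh\pi k}\,k^{4a}=0 .$$
Take for $\nu_\pm$ the normalized positive and negative parts of $\delta_0+\sum_{k\ge1}(-1)^k(4\pi k/\sinh\pi k)\,\delta_{k^4}$. □

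## B Technical results

**Lemma 2.** *In the proof of Proposition 3, $\operatorname{Var}\hat T$ and $\|\operatorname{Cov}\hat w_K\|$ are at most $(\log d)^C/d$ for large $d$.*

**Proof.** Write $\lesssim$ for inequality up to a fixed power of $\log d$. This absorbs slow factors.

For a statistic $S$, let $S^{(i)}$ be its value when observation $i$ is replaced by $(0,0)$, and let $\Delta S=S-S^{(i)}$. The Efron–Stein inequality gives $\operatorname{Var}S\le\sum_iE(\Delta S)^2$.

We also use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$, whose mean has norm at most $\bar\mu$. For $t\ge e\bar\mu$, its norm exceeds $t$ with probability at most $d(e\bar\mu/t)^{t/L}$. Therefore the event
$$\mathcal E_i=\Big\{\Big\|\sum_{l\ne i}X_lX_l^\top\Big\|\le d\,(\log d)^3\Big\}$$
fails with probability at most $d\exp(-(\log d)^2)$ for large $d$. All our statistics have norm $\lesssim\sqrt d$, so its complement can be ignored.

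Fix the observations other than $i$ so that $\mathcal E_i$ holds, and let $E_i$ integrate over observation $i$. We show by induction on $k$ that, on any list of distinct observations, $z=\hat w_k$ satisfies
$$|\Delta z|\lesssim d^{-1/2},\qquad\sup_{|v|=1}E_i\langle v,\Delta z\rangle^2\lesssim d^{-2}. \tag{14}$$
These bounds are preserved by linear combinations whose total absolute weight is slow. By (7), it suffices to treat
$$g=\frac1m\sum_{l\in J}X_l\,\phi(\langle z,X_l\rangle,Y_l),$$
where $z$ satisfies (14) and does not use the observations in $J$.

If $i\in J$, then $\Delta g$ is a bounded multiple of $X_i/m$, and (14) follows.

If $i\notin J$, put $t_l=\langle\Delta z,X_l\rangle$ and $\hat\Sigma=m^{-1}\sum_JX_lX_l^\top$. Then $\|\hat\Sigma\|\lesssim1$, so $|\Delta g|\le C\|\hat\Sigma\|\,|\Delta z|\lesssim d^{-1/2}$. Taylor's formula at $z^{(i)}$ gives
$$\langle v,\Delta g\rangle=\langle\mathsf Av,\Delta z\rangle+\mathcal R .$$
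The matrix $\mathsf A=m^{-1}\sum_JX_lX_l^\top\phi'(\langle z^{(i)},X_l\rangle,Y_l)$ does not depend on observation $i$, and $\|\mathsf A\|\lesssim1$. By Cauchy–Schwarz,
$$\mathcal R^2\le C\Big(\frac1m\sum_Jt_l^2\Big)\Big(\frac1m\sum_J\langle v,X_l\rangle^2t_l^2\Big).$$
The first factor is $\lesssim1/d$ surely, and $E_it_l^2\lesssim|X_l|^2/d^2\lesssim1/d$. So $E_i\mathcal R^2\lesssim d^{-2}$, which proves (14).

The statistic $\hat T$ is a combination, with slow total weight, of terms $S=m^{-1}\sum_J\psi(\langle z,X_l\rangle,Y_l)$. If $i\in J$, then $|\Delta S|\le C/m$. Otherwise $\Delta S=\langle v,\Delta z\rangle+O(m^{-1}\sum_Jt_l^2)$, where $v$ does not depend on observation $i$ and $|v|\le C\|\hat\Sigma\|^{1/2}$. In both cases $E_i(\Delta S)^2\lesssim d^{-2}$. Summing over at most $d$ observations gives both claims. □

The remaining lemmas concern the experiment (12). Let $\varphi$ denote the standard Gaussian density in any dimension, and let $E_\varphi$ be the corresponding expectation. If $Z$ has density $g$, then $Zu+W^\perp$ has density $(g/\varphi)(\langle u,x\rangle)$ with respect to the Gaussian law.

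Let $g_\pm$ be the density of $s\vartheta+\zeta$ when $\vartheta\sim\nu_\pm$, and put $g=g_+-g_-$. This function is bounded and all its moments vanish. Also $\int|g|\exp(c|z|^{1/4})dz<\infty$ for some $c>0$.

We use Burkholder's inequality in the following form: for martingale differences $d_i$ and $a\ge2$, $\|\sum d_i\|_a\le C_a(\sum\|d_i\|_a^2)^{1/2}$.

**Lemma 3.** *There is $t_0>0$, independent of $D$, such that for $0<t\le t_0$ and every subprobability $\lambda$ on the unit sphere of $\mathbb R^D$,*
$$E_\varphi\Big|\int\frac g\varphi(\langle u,x\rangle)\,\lambda(du)\Big|\le\exp(-t^{-1/11})+e^{1/t}\,\lambda^{\otimes2}\big(|\langle u,u'\rangle|>t\big)^{1/2}.$$

**Proof.** Put $L=(4t)^{-1/2}-1$ and $h=(g/\varphi)\mathbf 1_{[-L,L]}$. Replacing $g/\varphi$ by $h$ costs at most $C\exp(-cL^{1/4})$. For small $t$,
$$\|h\|_{L^2(\varphi)}\le Ce^{L^2/4}\le e^{1/t}.$$

Let $h_a$ be the coefficients of $h$ in the orthonormal Hermite basis $(\mathrm{He}_a)$. Then
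$$E_\varphi\Big(\int h(\langle u,x\rangle)\lambda(du)\Big)^2=\iint\sum_ah_a^2\langle u,u'\rangle^a\,d\lambda\,d\lambda\le\sum_ah_a^2t^a+e^{2/t}\lambda^{\otimes2}(|\langle u,u'\rangle|>t).$$
The Hermite recurrence gives $|\mathrm{He}_a(z)|\le(1+|z|)^a$. Hence $h_a^2t^a\le4^{1-a}$ for every $a$.

For $a\le L^{1/5}$ and large $L$, the vanishing moments give
$$|h_a|\le\int_{|z|>L}(1+|z|)^{|z|^{1/5}}|g(z)|\,dz\le C\exp(-cL^{1/4}/2).$$
So $\sum h_a^2t^a\le C\,4^{-L^{1/5}}$. Since $L^{1/5}$ is of order $t^{-1/10}$, the lemma follows. □

**Lemma 4.** *Let $1\le k\le K$. If $P(\Xi_{k-1}>e^{A_{k-1}})$ is negligible, then (13) holds.*

**Proof.** We bound a posterior overlap by a truncated second moment, in the manner of Banks *et al.* (2018). Put $A=A_{k-1}$ and $t=4(A/D)^{1/2}=4\ell_{K-k+1}^{-12}$.

Fix $i\in I$ and condition on a value of $\sigma^k$. This does not alter the law of $(\sigma^{k-1},X^{\le k-1})$. All the bounds below are uniform in $i$ and in this value.

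**Step 1.** Let $\mathsf X$ be the matrix of block $k$ with row $i$ removed, so that $z=\mathsf Xu_k=(Z_{lk})_{l\ne i}$. Put $\mathcal D=(X^{\le k-1},\mathsf X)$ and
$$\mathcal K=\Big\{z:\sum_lz_l^4\le C_1N\Big\},\qquad\mathcal G=\{\Xi_{k-1}\le e^A,\ z\in\mathcal K\}.$$
The $z_l$ are independent, with bounded moments of each order. By Burkholder's inequality, $P(\mathcal G^c)$ is negligible if $C_1$ is large. Define
$$\lambda(du)=P(u_k\in du,\ \sigma_{i,k-1}=+,\ \mathcal G\mid\mathcal D).$$

The joint law of $\mathcal D$, $u_k$, $\sigma^{k-1}$ and $\mathbf 1_{\mathcal G}$ does not depend on $\sigma_{ik}$. That sign affects only $X_{ik}$, and only when $\sigma_{i,k-1}=+$. By Lemma 3 and Jensen's inequality, flipping it changes the law of $X^{\le k}$ in $L^1$ by at most
$$2P(\mathcal G^c)+\exp(-t^{-1/11})+e^{1/t}\big[E\lambda^{\otimes2}(|\rho|>t)\big]^{1/2},\qquad\rho=\langle u,u'\rangle. \tag{15}$$
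Now $1/t\le(\log D)^{12}$ and $A\ge D(\log D)^{-24}$. So it suffices to show that $E\lambda^{\otimes2}(|\rho|>t)\le2e^{-A}$.

**Step 2.** Let $f$ be the density that $z$ would have if $\sigma^{k-1}$ were uniform. It is a product density, and by (9) its coordinates are centred.

Given $X^{\le k-1}$, the law of $\sigma^{k-1}$ restricted to $\{\Xi_{k-1}\le e^A\}$ is at most $e^A$ times the uniform law. Let $\bar L$ be the conditional density of $\mathsf X$ given $X^{\le k-1}$, relative to the Gaussian law, and put $h=f\mathbf 1_{\mathcal K}/\varphi$. With $du$ the uniform probability on the sphere, Bayes' formula gives
$$\lambda(du)\le e^A\,h(\mathsf Xu)\,du/\bar L .$$
Since $P(\bar L<e^{-A})\le e^{-A}$, a change of measure yields
$$E\lambda^{\otimes2}(|\rho|>t)\le e^{-A}+e^{3A}\iint_{|\rho|>t}E_\varphi[h(\mathsf Xu)h(\mathsf Xu')]\,du\,du'. \tag{16}$$

**Step 3.** Under the Gaussian law, the density of $(\mathsf Xu,\mathsf Xu')$ relative to $\varphi(z)\varphi(z')$ is
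$$(1-\rho^2)^{-(N-1)/2}\exp\frac{2\rho\langle z,z'\rangle-\rho^2(|z|^2+|z'|^2)}{2(1-\rho^2)}\le(1-\rho^2)^{-N/2}e^{|\rho\langle z,z'\rangle|}.$$
The inequality uses $|z|^2+|z'|^2\ge2|\langle z,z'\rangle|$.

Let $z,z'$ be independent with density $f$. For either choice of sign, the variables $x_l=\pm\rho z_lz_l'$ are independent and centred. The elementary inequality $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$, gives
$$E\exp\sum_l(x_l-x_l^2/2)\le e^{CN\rho^2}.$$
On $\mathcal K\times\mathcal K$ we have $\sum x_l^2\le C_1N\rho^2$. Therefore
$$E_\varphi[h(\mathsf Xu)h(\mathsf Xu')]\le2(1-\rho^2)^{-N/2}e^{C'N\rho^2}.$$

The density of $\rho$ under $du\,du'$ is at most $\sqrt D\,(1-\rho^2)^{(D-3)/2}$, and $N=o(D)$. For large $D$, the integral in (16) is thus at most $4\sqrt De^{-Dt^2/3}=4\sqrt De^{-16A/3}$. So (16) is at most $2e^{-A}$, and (15) gives (13). □

**Lemma 5.** *For $1\le k<K$, the probability $P(\log\Xi_k>N\delta_k+D^{2/3})$ is negligible.*

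**Proof.** **Step 1: the mean.** The quantity $E\log\Xi_k$ is the mutual information $\mathcal I(\sigma^k;X^{\le k})$. As the signs are independent,
$$E\log\Xi_k\le\sum_{i\in I}\mathcal I\big(\sigma_{ik};X^{\le k}\mid(\sigma_{lk})_{l\ne i}\big).$$
For a fair sign with conditional densities $f_\pm$, the inequality $\log x\le x-1$ bounds the information by
$$\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\|f_+-f_-\|_1.$$
So $E\log\Xi_k\le N\delta_k$.

**Step 2: concentration.** The variable $\Xi_k$ is the ratio of the density of $X^{\le k}$ given $\sigma^k$ to its marginal density. Relative to the Gaussian law, each of these two densities has the form
$$L=\int\prod_{i=1}^NL_i(v)\,dv_1\cdots dv_k,\qquad L_i(v)=\frac{f_i}{\varphi}\big(\langle X_{i1},v_1\rangle,\dots,\langle X_{ik},v_k\rangle\big).$$
Here $f_i$ is the bounded density of $Z_i=(Z_{i1},\dots,Z_{ik})$, taken conditionally on $\sigma^k$ in the first case.

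Let $L_{-i}$ be the same integral without factor $i$, and put $r_i=L/L_{-i}$. This is the conditional density of row $i$ given the other rows, and also given $\sigma^k$ in the first case. With $u$ the true directions, it follows that
$$P(r_i<e^{-x})\le e^{-x},\qquad E[r_i/L_i(u)]\le1,\qquad\log L_i(u)\le C+|Z_i|^2/2 .$$
Hence $\|\log r_i\|_a\le C_a$ for every $a$. The same argument shows that $\log L$ is integrable.

Given $u$, the rows together with their signs are independent. Reveal $u$ first, and then the rows one at a time. Since $L_{-i}$ does not involve row $i$, the $i$th martingale difference of $\log L$ equals that of $\log r_i$. Its $L^a$ norm is thus at most $2C_a$.

By rotation invariance within each block, $E[\log L\mid u]$ is constant. Burkholder's inequality now gives $\|\log L-E\log L\|_a\le C_a'\sqrt N$ for both densities. The lemma follows from Markov's inequality with $a$ arbitrarily large. □
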